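# How Many Solutions Approximate All the $L_p$-Norms of a Vector-Valued DC Function? Sharp Constants and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case number of feasible points needed so that, for every $p\in[1,\infty]$, one of them minimizes the $L_p$-norm of a continuous DC mapping with $m$ components over a compact set, up to a factor $e^\epsilon$. This number is $A(\epsilon)\log m+O(1+\epsilon^{-1/2})$, whereas a grid of exponents fixed in advance needs $B(\epsilon)\log m+O(1+\epsilon^{-1})$ nodes. The two constants are explicit integrals, which behave like $1/\sqrt{2\epsilon}$ and $1/(4\epsilon)$ as $\epsilon\to0$. As applications, we find the growth in $m$, for fixed small $\epsilon$, in three single-facility location models, and we show that two rounds of exact optimizations attain the optimal order when $m\ge3$ and $\epsilon\le1$.

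**Key Words.** Global optimization, DC functions, compromise programming, lower bounds, facility location.

## 1. Problem Formulation

Compromise programming (Ref. 1) and goal programming lead to the family of problems

$$\min\{\|f(x)\|_p : x\in X\},\qquad 1\le p\le\infty, \tag{1}$$

where $f=(f_1,\dots,f_m)$, $m\ge2$, collects the weighted deviations of the criteria from their targets. Suppose that each $f_i=f_i^+-f_i^-$ is DC, that is, a difference of convex functions. Blanquero and Carrizosa (Ref. 2, Corollary 1.1) proved that $\|f\|_p+\sum_i(f_i^++f_i^-)$ is then convex, so DC methods solve (1) for any given $p$. In their Example 2.2, they follow the optimal solution along a grid of 50 exponents and observe that it appears to jump. Each node of such a grid costs one global optimization. We ask how far this work can be reduced if no exponent is to be left without a good solution.

Throughout, $X$ is nonempty and compact, and $f$ is continuous with no zero in $X$ (a zero would solve (1) for every $p$). The *outcome* of $x$ is $(|f_1(x)|,\dots,|f_m(x)|)$. We use the parameter $s=1/p$ and put, for nonzero $y\in\mathbb R^m_+$,

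$$F_y(s)=s\log\sum_i y_i^{1/s}\quad(s>0),\qquad F_y(0)=\log\max_i y_i .$$

Let $v(s)$ be the minimum of $F_y(s)$ over all outcomes. The *loss* of $y$ at $s$ is $F_y(s)-v(s)$, and $y$ is *$\epsilon$-optimal* at $s$ if this loss is at most $\epsilon$. We study two quantities.

- An *$\epsilon$-portfolio* (Ref. 3) is a set of outcomes containing an $\epsilon$-optimal one for each $s\in[0,1]$. Let $N_m(\epsilon)$ be the least $N$ such that every problem (1) has an $\epsilon$-portfolio of size at most $N$.
- An *$\epsilon$-grid* is a finite set $T\subset[0,1]$ such that, in every problem (1), any choice of one optimal outcome for each $s\in T$ gives an $\epsilon$-portfolio. Let $G_m(\epsilon)$ be the least size of an $\epsilon$-grid.

The best general upper bound that we know of is $O(1+\epsilon^{-1}\log m)$ (Refs. 3–5). It comes from the fact that norms with close values of $1/p$ are comparable. The order $\log m$ is known to be necessary for a constant ratio (Ref. 3), and a bound linear in $1/\epsilon$ is also available for $p$-means with $p\le1$ (Ref. 6). Rates $\epsilon^{-1/2}$ are classical when the optimal value is convex or concave in the parameter (Refs. 7–8). However, $v$ need be neither, and those results do not give the dependence on $m$.

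We obtain the leading term of both quantities as $m\to\infty$, for every $\epsilon>0$. Define

$$\alpha(s)=2s\operatorname{arcosh}(e^{\epsilon/s}),\qquad \beta(s)=2s\log(2e^{\epsilon/s}-1),$$

$$A(\epsilon)=\int_0^1\frac{ds}{\alpha(s)},\qquad B(\epsilon)=\int_0^1\frac{ds}{\beta(s)} .$$

The leading terms are $A(\epsilon)\log m$ and $B(\epsilon)\log m$.

Both $\alpha$ and $\beta$ have the form $2s\varphi(\epsilon/s)$, with $\varphi$ concave and $\varphi(0)=0$. Hence they are nondecreasing, and they extend continuously by $\alpha(0)=\beta(0)=2\epsilon$. Moreover,

$$\max\{2\epsilon,\sqrt{8\epsilon s}\}\le\alpha(s)\le2\epsilon+\sqrt{8\epsilon s},\qquad 2\epsilon\le\beta(s)\le4\epsilon. \tag{2}$$

Indeed, $\cosh t\le\min\{e^t,e^{t^2/2}\}$ for $t\ge0$. The derivative of $\operatorname{arcosh}(e^t)$ is at most $1+1/\sqrt{2t}$, and that of $\log(2e^t-1)$ lies in $[1,2]$.

Our upper bounds need only the continuity of $f$. Our lower bounds use finite sets of outcomes $y^1,\dots,y^n$, and they hold for univariate DC problems as well. To see this, take $X=[1,n]$ and the piecewise linear $f$ with $f(j)=y^j$ and $f(j+1/2)=y^j+y^{j+1}$. This mapping is DC, and each of its values is componentwise at least some $y^j$.

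We write

$$\ell=\log m,\qquad K=\ell+2 .$$

The first lemma is an analogue of the variance bound of Bhatia and Davis (Ref. 9). The variance in its proof, and the two-level vectors used later, also appear in Ref. 10.

**Lemma 1.1.** The function $F_y$ is continuous and convex on $[0,\infty)$. For $s>0$,

$$0\le F_y'(s)\le\ell,\qquad sF_y''(s)\le[F_y'(s)+1][\ell+1-F_y'(s)]\le K^2/4 .$$

**Proof.** Let $\mu_i=y_i^{1/s}/\sum_ky_k^{1/s}$, and let $Z\ge0$ take the value $-\log\mu_i$ with probability $\mu_i$. Differentiation gives

$$F_y'(s)=EZ,\qquad sF_y''(s)=\operatorname{Var}Z .$$

Since $Ee^Z\le m$, Jensen's inequality yields $EZ\le\ell$.

For $z\ge0$, we have $z(z-\ell)\le(\ell+1)e^{z-\ell}$. This is trivial if $z\le\ell$. Otherwise, it follows from $r\le e^r$ and $r^2\le e^r$ with $r=z-\ell$. Thus $EZ^2\le\ell\,EZ+\ell+1$, and subtracting $(EZ)^2$ gives the claim. □

Consequently, $F_y$ and $v$ are nondecreasing and $\ell$-Lipschitz, so every loss is $\ell$-Lipschitz. Put

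$$\theta_y(s)=[F_y'(s)+1]/K\in(0,1).$$

**Lemma 1.2.** Fix $a>0$. For $c\ge a$, let $\theta=\theta_y(c)$ and

$$M_{y,c}(s)=F_y(c)-(s-c)+a\log\bigl[1-\theta+\theta e^{K(s-c)/a}\bigr].$$

Then $F_y\le M_{y,c}$ on $[a,\infty)$, with equality at $c$. The difference of any two functions $M_{y,c}$ and $M_{y',c'}$ is monotone.

**Proof.** Let $\lambda(t)=\log[t/(1-t)]$. We have $M_{y,c}'+1=K\vartheta$, where

$$\lambda(\vartheta(s))=\lambda(\theta)+K(s-c)/a .$$

By Lemma 1.1, the derivative of $\lambda\circ\theta_y$ is at most $K/s\le K/a$. Hence $\theta_y\ge\vartheta$ on $[a,c]$ and $\theta_y\le\vartheta$ on $[c,\infty)$. Integration from $c$ proves the inequality.

For two such majorants, the functions $\lambda\circ\vartheta$ differ by a constant. The difference of the derivatives of the majorants therefore has constant sign. □

The next lemma turns bounds on the lengths of intervals into bounds on their number.

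**Lemma 1.3.** Let $u$ be positive, continuous, and nondecreasing on $[0,1]$. Let $\Lambda>0$, $U=\Lambda\int_0^1ds/u(s)$, and $\kappa=u(1)/u(0)$.

(i) Every partition of $[0,1]$ into intervals $[a,b]$ with $\Lambda(b-a)\le u(b)$ has at least $U+1-\kappa$ intervals.

(ii) Some partition into intervals $[a,b]$ with $\Lambda(b-a)\le u(a)$ has at most $U+\kappa$ intervals.

**Proof.** In (i), each interval contributes to $U$ at most $u(b)/u(a)\le1+[u(b)-u(a)]/u(0)$.

For (ii), proceed from left to right, with $\Lambda(b-a)=u(a)$ in all intervals but the last. Each of these contributes at least $u(a)/u(b)\ge1-[u(b)-u(a)]/u(0)$. In both cases, summation gives the result. □

We shall also use the following consequence of summation by parts. If $0\le\lambda_1\le\dots\le\lambda_k$ and $0\le t_j\le t$ for all $j$, then

$$\sum_{j=1}^k\lambda_j(t_j-t_{j+1})\le t\lambda_k. \tag{3}$$

**Proposition 1.1.** For all $m\ge2$ and $\epsilon>0$,

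$$A(\epsilon)\log(m-1)-\sqrt{2/\epsilon}\;\le\;N_m(\epsilon)\;\le\;A(\epsilon)(\log m+4)+\log\bigl(1+\sqrt{2/\epsilon}\bigr)+2. \tag{4}$$

If $\epsilon\le1$, then also $N_m(\epsilon)\ge\log(m-1)/(5\sqrt\epsilon)$.

**Proof.** Let $\kappa=\alpha(1)/\alpha(0)$. By (2), $\kappa\le1+\sqrt{2/\epsilon}$.

*Upper bound.* Set $s_0=0$. Let $s_{j+1}$ be the largest $r\le1$ such that a single outcome is $\epsilon$-optimal on all of $[s_j,r]$. It exists by compactness, and $s_{j+1}\ge\min\{1,s_j+\epsilon/\ell\}$. Let $n$ be the first index with $s_n=1$. There is then an $\epsilon$-portfolio of size at most $n$.

For $j\ge1$, choose $y^j$ optimal at $s_j$ and put $\theta_j=\theta_{y^j}(s_j)$. Fix $1\le j\le n-2$, write $[a,b]=[s_j,s_{j+1}]$, and use Lemma 1.2 with this $a$. Since $b<1$ is maximal, every outcome has loss at least $\epsilon$ somewhere in $[a,b]$. Let $c$ be such a point for $y^j$, and let $z$ be optimal at $c$.

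The monotone function $M_{y^j,a}-M_{z,c}$ is at most $0$ at $a$ and at least $\epsilon$ at $c$. It is therefore at least $\epsilon$ at $b$. As $M_{z,c}(b)\ge F_z(b)\ge v(b)$, we obtain the first of the inequalities

$$M_{y^j,a}(b)\ge v(b)+\epsilon,\qquad M_{y^{j+1},b}(a)\ge v(a)+\epsilon .$$

The second follows in the same way, moving from $b$ to $a$. Add them and put $\xi=K(b-a)/(2a)$. The values of $v$ cancel, leaving

$$\bigl[(1-\theta_j)e^{-\xi}+\theta_je^{\xi}\bigr]\bigl[(1-\theta_{j+1})e^{\xi}+\theta_{j+1}e^{-\xi}\bigr]\ge e^{2\epsilon/a}.$$

Let $\delta_j=\theta_j-\theta_{j+1}$. The arithmetic-geometric mean inequality and the convexity of $\cosh$ give

$$e^{\epsilon/a}\le\cosh\xi+\delta_j\sinh\xi\le\cosh(\xi+\delta_j).$$

Here $\xi+\delta_j>0$, because $\cosh\xi-\xi\sinh\xi\le1$. Therefore,

$$\alpha(s_j)\le K(s_{j+1}-s_j)+2s_j\delta_j. \tag{5}$$

To sum these inequalities, write $\alpha_j=\alpha(s_j)$ and $t_j=\alpha_j-2s_j\delta_j$. Then $t_j\le K(s_{j+1}-s_j)$ by (5), and $t_j\le\alpha_j+2s_j$. Since $\alpha$ is nondecreasing,

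$$1-\frac{2s_j}{\alpha_j}\delta_j=\frac{t_j}{\alpha_{j+1}}+t_j\Bigl(\frac1{\alpha_j}-\frac1{\alpha_{j+1}}\Bigr)\le\int_{s_j}^{s_{j+1}}\Bigl[\frac K\alpha+(\alpha+2s)\frac{\alpha'}{\alpha^2}\Bigr]ds .$$

The integrand is nonnegative. Integrating by parts, its integral over $[0,1]$ equals

$$(K+2)A(\epsilon)+\log\kappa-2/\alpha(1).$$

The function $2s/\alpha(s)=1/\operatorname{arcosh}(e^{\epsilon/s})$ is increasing, so (3) gives $\sum_j2s_j\delta_j/\alpha_j\le2/\alpha(1)$. Hence $n-2\le(K+2)A(\epsilon)+\log\kappa$, as required.

*Lower bounds.* These are trivial for $m=2$. Let $m\ge3$ and $L=\log(m-1)$. For $c\in[0,1]$, define

$$z^c=(e^{cL/2},e^{-cL/2},\dots,e^{-cL/2}).$$

A direct computation gives

$$F_{z^c}(s)=sL/2+s\log2+s\log\cosh\frac{(c-s)L}{2s}. \tag{6}$$

Thus $F_{z^c}(s)>F_{z^s}(s)+\epsilon$ if and only if $L|c-s|>\alpha(s)$.

Fix $0<\Lambda<L$. Put $c_1=1$ and $c_{j+1}=c_j-\alpha(c_j)/\Lambda$, and let $c_n$ be the last positive term. Take $z^{c_1},\dots,z^{c_n}$ as the outcomes. For $j<k$,

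$$L(c_j-c_k)>\alpha(c_j)\ge\alpha(c_k).$$

Hence $z^{c_j}$ is the only $\epsilon$-optimal outcome at $c_j$, and every portfolio contains all $n$ outcomes.

Lemma 1.3(i), applied to the nodes $0,c_n,\dots,c_1$, yields $n\ge\Lambda A(\epsilon)+1-\kappa$. Also $n\ge\Lambda/\alpha(1)$, and $\alpha(1)\le5\sqrt\epsilon$ when $\epsilon\le1$. Letting $\Lambda\to L$ completes the proof. □

A grid chosen before seeing the problem does worse, because the optimal solution may jump twice between consecutive nodes.

**Proposition 1.2.** For all $m\ge2$ and $\epsilon>0$,

$$B(\epsilon)\log\frac{m-1}4-2\;\le\;G_m(\epsilon)\;\le\;B(\epsilon)(\log m+2)+3. \tag{7}$$

If $m\ge3$, then also

$$G_m(\epsilon)\ge\frac{\min\{\log2,\log(m/2)\}}{2\epsilon}-1. \tag{8}$$

**Proof.** *Upper bound.* Take the nodes of the partition in Lemma 1.3(ii), with $u=\beta$ and $\Lambda=K$. By (2), there are at most $KB(\epsilon)+3$ of them. The first cell has length at most $2\epsilon/K$, so it is covered by the Lipschitz property of the losses.

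Let $[a,b]$ be another cell, let $z$ be optimal at $s\in(a,b)$, and put

$$\theta=\theta_z(s),\qquad t_1=K(s-a)/a,\qquad t_2=K(b-s)/a .$$

If $y$ and $y'$ are optimal at $a$ and $b$, Lemmas 1.1 and 1.2 give

$$F_y(s)\le v(a)+\ell(s-a)\le M_{z,s}(a)+\ell(s-a)\le v(s)+a\log[1+(1-\theta)(e^{t_1}-1)],$$

$$F_{y'}(s)\le v(b)\le M_{z,s}(b)\le v(s)+a\log[1+\theta(e^{t_2}-1)].$$

Suppose that both losses at $s$ exceed $\epsilon$, and let $\rho=e^{\epsilon/a}-1$. Since $\log(1+\rho/\theta)$ is convex in $\theta$,

$$t_1+t_2>\log\Bigl(1+\frac\rho{1-\theta}\Bigr)+\log\Bigl(1+\frac\rho\theta\Bigr)\ge2\log(1+2\rho).$$

This says that $K(b-a)>\beta(a)$, a contradiction.

*Lower bounds.* An $\epsilon$-grid $T$ divides $[0,1]$ into at most $|T|+1$ cells. Let $[a,b]$ be one of them, with midpoint $c$ and length $2d$. Given a nonzero $z\ge0$, let $y^-$ be the multiple of $(1,\dots,1)$ and $y^+$ the multiple of $(1,0,\dots,0)$ with

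$$F_{y^-}(a)=F_z(a),\qquad F_{y^+}(b)=F_z(b).$$

The functions $F_{y^-}$ and $F_{y^+}$ are affine, with the extreme slopes $\ell$ and $0$. In the problem with outcomes $y^-,z,y^+$, it follows that $y^-$ is optimal on $[0,a]$ and $y^+$ is optimal on $[b,1]$. One of them must then be $\epsilon$-optimal at $c$, so

$$\min\{F_z(a)+\ell d,\;F_z(b)\}-F_z(c)\le\epsilon. \tag{9}$$

Taking $z=(1,1,0,\dots,0)$ gives $d\min\{\log(m/2),\log2\}\le\epsilon$, which proves (8).

The lower bound in (7) is trivial for $m\le5$. Let $m\ge6$, $L=\log(m-1)$, and $\Lambda=L-2\log2>0$. Take $z=z^c$ and put

$$\chi(t)=t/2+b\log\cosh(t/2b)=b\log[(1+e^{t/b})/2].$$

The function $s\log\cosh(t/2s)$, read as its limit at $s=0$, is nonincreasing in $s$. By (6) and $\ell\ge L$, the left side of (9) is thus at least $\chi(dL)-d\log2$. This is at least $\chi(d\Lambda)$, since $\chi'\ge1/2$ on $[0,\infty)$.

The inequality $\chi(d\Lambda)\le\epsilon$ is equivalent to $\Lambda(b-a)\le\beta(b)$. Lemma 1.3(i) now gives $|T|+1\ge\Lambda B(\epsilon)-1$. □

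**Remark 1.1.** The lower bounds do not depend on how ties are broken. If $y^-$ and $y^+$ are multiplied by a factor slightly less than $1$, then $z$ is optimal at no node, and the losses change arbitrarily little.

Combining the two propositions with (2), we obtain the main result.

**Corollary 1.1.** Uniformly in $m\ge2$ and $\epsilon>0$,

$$N_m(\epsilon)=A(\epsilon)\log m+O(1+\epsilon^{-1/2}),\qquad G_m(\epsilon)=B(\epsilon)\log m+O(1+\epsilon^{-1}).$$

As $\epsilon\to0$, $A(\epsilon)\sim1/\sqrt{2\epsilon}$ and $B(\epsilon)\sim1/(4\epsilon)$. As $\epsilon\to\infty$, both are asymptotic to $1/(2\epsilon)$. For $m\ge3$ and $\epsilon\le1$,

$$N_m(\epsilon)=\Theta(\epsilon^{-1/2}\log m),\qquad G_m(\epsilon)=\Theta(\epsilon^{-1}\log m).$$

The same estimates hold if only piecewise linear DC mappings on an interval are allowed.

## 2. Applications

We now return to the two fields treated in Ref. 2. In location problems, a common norm lowers the growth in $m$. In multiple-criteria problems, a single refinement of the grid closes the gap in order between $G_m$ and $N_m$.

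**2.1. Facility Location.** Consider demand points $a_1,\dots,a_m\in\mathbb R^2$, weights $w_i>0$, norms $\gamma_i$, and a forbidden region $S$. Let

$$f_i(x)=w_i\gamma_i(x-a_i),\qquad x\in\mathbb R^2\setminus\operatorname{int}(S). \tag{10}$$

For $p=1$, problem (1) is the restricted Weber problem of Ref. 2. For $p=\infty$, it is the corresponding center problem. All sufficiently remote points are dominated by a fixed feasible point, so we may take $X$ compact.

With a common metric and equal weights, one location is known to approximate all $k$-centrum objectives within a factor $3$ (Ref. 11). We consider factors close to $1$.

**Proposition 2.1.** Let $m\ge3$ and $0<\epsilon\le1$, and suppose that all the $\gamma_i$ equal one norm $\gamma$. Then (10) has an $\epsilon$-portfolio of size

$$O\bigl(\epsilon^{-1}\log(2/\epsilon)\sqrt{\log m}\,\bigr).$$

If the weights are also equal, $\sqrt{\log m}$ can be replaced by $\log\log m$. The implied constants are absolute.

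**Proof.** Let $W=F_w$ and $\Gamma=\sup W'-\inf W'$. Then $\Gamma\le\ell$, and $\Gamma=0$ for equal weights.

For a closed dyadic interval $J\subset[0,1]$, let $J^*$ be the concentric interval of triple length. Call $J$ *admissible* if $0\notin J$, so that $J^*\subset[0,\infty)$, and the oscillation of $W'$ on $J^*$ is at most $1/|J|$.

Starting from $[0,1]$, bisect every interval that is not admissible and is longer than $1/\ell$. The triples of the intervals of a given length $h$ cover almost every point at most three times. Hence at most $1+\min\{1/h,3h\Gamma\}$ of these intervals are bisected. Summing over $h$, we end with $O(\log\log m+\sqrt\Gamma)$ intervals.

An interval of length at most $1/\ell$ is covered by $O(1/\epsilon)$ solutions, by the Lipschitz property. It remains to cover an admissible $J$ by $O(\epsilon^{-1}\log(2/\epsilon))$ solutions.

For a nonempty index set $I$, let $w_I$ agree with $w$ on $I$ and vanish elsewhere. If $s,\sigma\in J$ and $\sigma'=2s-\sigma$, convexity and admissibility give

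$$2F_{w_I}(s)\le F_{w_I}(\sigma)+W(\sigma'),\qquad W(\sigma)+W(\sigma')\le2W(s)+1 .$$

Therefore, $\tau_I(s)=\|w_I\|_{1/s}/\|w\|_{1/s}$ satisfies

$$\tau_I(\sigma)\ge\tau_I(s)^2/e,\qquad s,\sigma\in J. \tag{11}$$

Put $R_x(s)=\|f(x)\|_{1/s}/\|w\|_{1/s}$. Let $r>0$ be its minimum over $X\times J$, attained at $(x_0,s_0)$. Let $H$ be the compact set of those $s\in J$ at which $x_0$ has loss at least $\epsilon$. Only $H$ remains to be covered, and we may assume that it has more than one point.

For $s\in H$, choose $x_s$ optimal at $s$, and write

$$R=R_{x_0}(s),\qquad D=\gamma(x_s-x_0),\qquad I=\{i:\gamma(x_0-a_i)\ge D/2\}.$$

We have $R_{x_s}(s)\le e^{-\epsilon}R\le(1-\epsilon/2)R$, and the triangle inequality gives $D\le2R$. Demand points with $i\notin I$ are closer to $x_0$ than to $x_s$. Thus, componentwise,

$$(D/2)w_I\le f(x_0)\le f(x_s)+Dw_I .$$

The right inequality gives $D\tau_I(s)\ge\epsilon R/2$, and so $\tau_I(s)\ge\epsilon/4$. The left one, together with (11), gives

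$$r\ge(D/2)\tau_I(s_0)\ge\epsilon^2R/(16e).$$

Hence $R\le44r/\epsilon^2$ and $D\le88r/\epsilon^2$ for every $s\in H$.

Let $s_-=\min H$ and $s_+=\max H$. For every $s\in H$, it follows that

$$R_{x_s}(s_\pm)\le R_{x_0}(s_\pm)+D\le132r/\epsilon^2 .$$

Let $\overline W$ be the affine function equal to $W$ at $s_\pm$. By admissibility, $\overline W\le W+1$ on $[s_-,s_+]$. On this interval, the convex functions

$$g_s=F_{f(x_s)}-\overline W-\log r+1,\qquad s\in H,$$

therefore take values in $[0,C]$, where $C=1+\log(132/\epsilon^2)$.

On the left half of $[s_-,s_+]$, the functions

$$\tilde g_s(\sigma)=g_s(\sigma)-2C(\sigma-s_-)/(s_+-s_-)$$

are nonincreasing, with values in $[-C,C]$. The function $s\mapsto\tilde g_s(s)$ is continuous on $H$, since it differs from $v$ by an affine function. Cover the part of $H$ in this half by $\lceil2C/\epsilon\rceil$ compact sets, on each of which $\tilde g_s(s)$ varies by at most $\epsilon$.

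If $s$ is the least point of one of these sets and $s'$ is another point of it, the loss of $x_s$ at $s'$ is

$$\tilde g_s(s')-\tilde g_{s'}(s')\le\tilde g_s(s)-\tilde g_{s'}(s')\le\epsilon .$$

The right half is symmetric. Thus $1+2\lceil2C/\epsilon\rceil$ solutions cover $J$. □

We do not claim that the dependence on $\epsilon$ in Proposition 2.1 is optimal. The dependence on $m$ is optimal, and mixed norms restore the general worst case.

**Proposition 2.2.** Fix $\epsilon>0$. For all large $m$, there are instances of (10) in which every $\epsilon$-portfolio has size:

(i) $\Omega(\log\log m)$, with the Euclidean norm, unit weights, and $S=\emptyset$, provided that $\epsilon<\log2$;

(ii) $\Omega(\sqrt{\log m})$, with the Euclidean norm and $S=\emptyset$;

(iii) at least the lower bound in (4), with unit weights, two polyhedral norms, and a polygon $S$.

The constants in (i) and (ii) depend on $\epsilon$.

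**Proof.** In (i) and (ii), the demand points lie on the horizontal axis, identified with $\mathbb R$. The integer $Q$ is large and depends only on $\epsilon$.

(i) Let $n$ be the largest integer with $2^{Q^{2n}}\le m$. For $k=1,\dots,n$, place $\lceil m2^{-Q^{2k}}\rceil$ points at $Q^k$. Place the remaining points, at least $m/2$ of them, at $0$. For $p=Q^{2j+1}$, $1\le j\le n$, we have

$$m^{-1/p}\|f(Q^j/2)\|_p\le Q^j\Bigl[\frac12+2\sum_{i\ge1}Q^i2^{-Q^{2i-1}}\Bigr],$$

$$m^{-1/p}\|f(x)\|_p\ge2^{-1/Q}\max\{|x|,|x-Q^j|\}.$$

The series tends to $0$ as $Q\to\infty$. Choose $\eta>0$ with $e^\epsilon/2<1-\eta$, and then choose $Q>1/\eta$ large. Every $x$ that is $\epsilon$-optimal for this $p$ satisfies $\max\{|x|,|x-Q^j|\}\le(1-\eta)Q^j$, and hence $Q^{j-1}<|x|<Q^j$. So $n$ distinct locations are needed.

(ii) Let $n$ be the largest integer with $2Q^{2n^2}\le m$. For $k=1,\dots,n$, place $Q^{2nk}$ points of weight $Q^{-k^2}$ at $k$. At $s=j/n$, the weight vector of the $k$th group has norm $Q^{j^2-(k-j)^2}$.

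The objective value of $x=j$ is thus at most $2Q^{j^2}\sum_{i\ge1}iQ^{-i^2}$. That of any $x$ with $|x-j|\ge1/2$ is at least $Q^{j^2}/2$. For large $Q$, the ratio exceeds $e^\epsilon$, so $n$ distinct locations are needed. This remains true when further points of sufficiently small weight bring the total to $m$.

(iii) Take $c_1,\dots,c_n$ from the proof of Proposition 1.1, with $\Lambda$ close enough to $L$, and put $x^j=(e^{c_jL/2},e^{-c_jL/2})$. Place all the demand points at the origin, with

$$\gamma_1(x)=\max\{|x_1|,|x_2|/m\},\qquad\gamma_i(x)=\max\{|x_1|/m,|x_2|\}\quad(i\ge2).$$

Let $x$ be feasible if $\|x\|_\infty\ge m^2$, or if $|x_1|\ge x_1^j$ and $|x_2|\ge x_2^j$ for some $j$. The infeasible points form the interior of a polygon. We have $f(x^j)=z^{c_j}$, and every other outcome is componentwise at least one of these. The lower bound of Proposition 1.1 therefore applies. □

**Remark 2.1.** The restriction $\epsilon<\log2$ in (i) cannot be removed for collinear demand points. On a line, the median is within a factor $2$ of the optimum for every $p$ (Ref. 12).

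**2.2. Multiple-Criteria Decision Making.** The proof of Proposition 1.1 uses the whole function $v$, which is not known in advance. We now assume only that (1) can be solved exactly for any requested exponent. Let $n=\lceil K/\sqrt\epsilon\,\rceil$ and proceed in two rounds.

*Round 1.* For $j=1,\dots,n$, find an optimal outcome $y^j$ at $s_j=(j/n)^2$. Compute $\phi_j=F_{y^j}'(s_j)$ from the formula in the proof of Lemma 1.1.

*Round 2.* For $j=1,\dots,n-1$, put

$$\Delta_j=s_{j+1}-s_j,\qquad\nu_j=K^2/(4s_j),\qquad D_j=\phi_j-\phi_{j+1}+2\nu_j\Delta_j .$$

Solve (1) at the $\lfloor D_j\Delta_j/(2\epsilon)\rfloor$ interior points that divide $[s_j,s_{j+1}]$ into equal parts.

**Proposition 2.3.** The outcomes found in the two rounds form an $\epsilon$-portfolio, and at most $4\lceil(\log m+2)/\sqrt\epsilon\,\rceil$ problems are solved. For $m\ge3$ and $\epsilon\le1$, no method that obtains one solution from each problem solved can improve this worst-case count by more than an absolute constant factor.

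**Proof.** On $[0,s_1]$, the loss of $y^1$ is at most $\ell/n^2\le\epsilon$.

Consider a cell $[s_j,s_{j+1}]$. By Lemma 1.1, $0\le F_y''\le\nu_j$ there, for every $y$. Let $y$ be optimal at some $c\in(s_j,s_{j+1}]$. Then $F_y-F_{y^j}$ is nonnegative at $s_j$ and nonpositive at $c$. At some intermediate point $\xi$, we therefore have

$$F_y'(\xi)\le F_{y^j}'(\xi)\le\phi_j+\nu_j(\xi-s_j).$$

Hence $F_y'\le\phi_j+\nu_j\Delta_j$ on the whole cell. This bound clearly holds for $y^j$ too.

Together with the symmetric argument, this shows that

$$\phi_{j+1}-\nu_j\Delta_j\le F_y'\le\phi_j+\nu_j\Delta_j$$

on the cell, whenever $y$ is $y^j$, $y^{j+1}$, or an outcome optimal at an interior point. In particular, $D_j\ge0$, and the difference of two such functions $F_y$ is $D_j$-Lipschitz. The outcome computed at a node $c$ thus has loss at most $D_j|s-c|$ at any interior point $s$. For the nearest node, this is at most $\epsilon$.

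It remains to count the nodes. Since $\Delta_j=(2j+1)/n^2$,

$$\nu_j\Delta_j^2=\frac{K^2}{n^2}\Bigl(\frac{2j+1}{2j}\Bigr)^2\le\frac{9\epsilon}4 .$$

By (3), $\sum_j(\phi_j-\phi_{j+1})\Delta_j\le2\ell/n$. Using $1/\epsilon\le n^2/K^2$ and $K^2\ge8\ell$, Round 2 solves at most

$$\frac{\ell}{n\epsilon}+\frac{9n}4\le\frac n8+\frac{9n}4<3n$$

problems. The last assertion follows from the bound $N_m(\epsilon)\ge\log(m-1)/(5\sqrt\epsilon)$ in Proposition 1.1. □

**Example 2.1.** Take $m=5$, as in Example 2.2 of Ref. 2, and require accuracy $\epsilon=10^{-6}$ for all $p\in[1,\infty]$. By (8), any grid fixed in advance needs more than 346,000 exponents to guarantee this for all DC problems with five criteria. By Proposition 2.3, two rounds need at most 14,440. □
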